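\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\cF{\mathcal{F}}
\def\hS{\widehat{S}}
\def\tf{\tilde{f}}

\begin{document}
\title{Recovering a Sparse Principal Component by Adaptive Sensing:\\ Sharp Budget Thresholds and Efficient Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ Gaussian variables, an unknown set of $k$ share a weak common factor, which gives each pair of them covariance $\rho$. A learner pays for every entry she reads, and may choose the entries to read in each sample from what she has seen so far. How large a budget does she need to recover the set, and can she do it in polynomial time? Castro, Lugosi and Savalle introduced this sensing model and asked how far adaptivity can overcome the computational barrier of the non-adaptive problem.

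We study $k=n^{\gamma+o(1)}$ and $\rho k\to0$, and measure the budget in units of $n\log n/(k\rho^2)$. When all variances equal one, the exact recovery threshold is $\max\{4(1-\gamma),2\gamma\}$ for adaptive schemes and $\max\{4(1-\gamma),2(1+\sqrt\gamma)^2\}$ for non-adaptive schemes. A polynomial-time adaptive scheme needs only $4$, which is within a factor of three of the optimum. In the spiked covariance model of sparse PCA, a nearly linear-time scheme needs $4\gamma$, and every scheme needs $2\gamma$. The computational gap, believed to be polynomial when whole samples are read, thus shrinks to a small constant. Our main lower bound also gives the sharp constant for adaptive detection when $\gamma<2/3$.
\end{abstract}

\section{Introduction}

A few of the sensors in a large network may respond to the same hidden source. None of them looks unusual on its own, and they can be found only through their correlations. This is the support recovery problem of sparse principal component analysis (PCA). It is also a standard example of a gap between statistics and computation: exhaustive search succeeds with far fewer samples than any known efficient method.

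When each reading has a price, the natural cost is the number of entries read. The learner then makes two decisions: which entries to read, and how to infer the set from them. The hidden factor is redrawn in every sample, so it cannot be learned once and reused. A coordinate can be tested only against other coordinates read at the same time.

Three tasks compete for the budget. The learner must find a first member of the set, grow it into most of the set, and make sure that no member is left out. We determine the exact cost of the first and last tasks, and show that with unlimited computation the larger of the two is the whole cost. We then show that the middle task can be done efficiently at a comparable price.

\subsection{Model and problem formulation}

\noindent{\bf Observations.}
Let $S\subseteq[n]$ have size $k$. The samples $X^1,X^2,\ldots\in\mathbb{R}^n$ are
\[
X_i^t=\begin{cases} N_i^t, & i\notin S,\\ \sqrt\rho\,Z^t+\sqrt{\sigma^2-\rho}\,N_i^t, & i\in S,\end{cases}
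\]
where all $Z^t$ and $N_i^t$ are independent standard normals. In the {\em correlation model}, $\sigma^2=1$. In the {\em spiked model}, $\sigma^2=1+\rho$, so the covariance is $I+\rho\mathbf{1}_S\mathbf{1}_S^T$ and the spike has strength $\rho k$. These are the normalized and unnormalized models of \cite{CLS}.

\medskip\noindent{\bf Sensing schemes.}
In round $t$ the learner chooses $A_t\subseteq[n]$ and sees $(X_i^t)_{i\in A_t}$. She must obey $\sum_t|A_t|\le M$, where $M$ is the {\em budget}. Allowing empty rounds, we take the number of rounds to be $M$. An {\em adaptive} scheme chooses $A_t$ from the history $\cF_{t-1}$ and private randomness. A {\em non-adaptive} scheme chooses all sets in advance. {\em Uniform sensing} reads $M/n$ whole samples.

\medskip\noindent{\bf Scaling.}
The learner knows $k$ and $\rho$. We let $n\to\infty$ with $k=n^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$. Unless stated otherwise, $\rho k\to0$. We write
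\[
\delta=\frac kn,\qquad \ell=\log\frac1\delta,\qquad M_\star=\frac{n\log n}{k\rho^2},\qquad M_0=\frac{4\ell}{\delta\rho^2}=(4(1-\gamma)+o(1))M_\star .
\]

\noindent{\bf Performance measure.}
Let $\P_S$ be the law of the experiment given $S$, let $\P_0$ be its law when $S=\emptyset$, and let $\P$ be its law when $S$ is a uniformly random $k$-set. A scheme with output $\hS$ has success probability $\P(\hS=S)$. By random relabeling, the optimal average and worst-case success probabilities agree. A class of schemes has {\em recovery threshold} $c$ if the following holds for every $\varepsilon\in(0,1)$: the success probability can tend to one with budget $(1+\varepsilon)cM_\star$, and it stays bounded away from one with budget $(1-\varepsilon)cM_\star$.

\subsection{Related work}

The closest work is that of Castro, Lugosi and Savalle \cite{CLS}, who study detection, that is, testing $\P_0$ against $\P$. In the correlation model with $\rho k\to0$, they show that a budget $M\gg n/(k^2\rho^2)$ is necessary and that $O(M_0)$ is sufficient. These bounds differ by more than a factor of $k$. They also give a better test for the spiked model. They leave two questions open: whether unstructured sets are harder to detect than intervals, and to what extent adaptive sensing overcomes the computational barrier. We know of no published threshold for support recovery in their sensing model.

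Under uniform sensing, detection is treated in \cite{ABL} and support recovery in \cite{AW}. For $k\le\sqrt n$, exhaustive search needs $O(M_\star)$ entries. The known efficient methods need about $n/\rho^2$, which is larger by a factor of $k$ up to logarithms. Reductions from planted clique suggest that such a gap is inherent \cite{BR,BB}.

For independent coordinates with shifted means, adaptivity replaces a factor $\log n$ by $\log k$ \cite{HCN,MN,Castro}. There a coordinate can be tested alone, so the cost of finding a first member is negligible. For adaptive edge queries to planted subgraphs, the bounds of \cite{RS,HMP} match up to logarithmic factors.

Our proofs use several known ideas. The non-adaptive estimator withholds blocks of coordinates, following Hajek, Wu and Xu \cite{HWX}. Their conditions for a fully observed Gaussian matrix have the same form as our non-adaptive threshold. Discarding unpromising coordinates between stages is the idea of distilled sensing \cite{HCN}. For a rank-one model of crowdsourcing, Khetan and Oh \cite{KO} retire items in stages using scores whose weights leave the scored item out, and our two-stage scheme does likewise. The efficient scheme uses Wald's sequential test with a lower barrier near zero, as in quickest search \cite{LPXG}. The main lower bound truncates the likelihood ratio, as in \cite{BI}. It bounds overlaps by the counting argument for spread measures (see \cite{MNSZ}), and it controls all conditionings simultaneously, in the manner of \cite{KV}.

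\subsection{Contributions}

Our results on exact recovery are as follows, in units of $M_\star$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
schemes & correlation model & spiked model\\ \hline\hline
adaptive & $\max\{4(1-\gamma),\,2\gamma\}$ & between $2\gamma$ and $4\gamma$\\ \hline
non-adaptive & $\max\{4(1-\gamma),\,2(1+\sqrt\gamma)^2\}$ & at least $2(1+\sqrt\gamma)^2$\\ \hline
adaptive, polynomial time & at most $4$ (any fixed error) & at most $4\gamma$\\ \hline
\end{tabular}
\end{center}
The last row answers the computational question of \cite{CLS} in this regime, even for recovery. Efficiency costs at most a factor of three in the correlation model and two in the spiked model.

For detection in the correlation model with $\gamma<2/3$, we show that the sharp threshold is $M_0$ and that efficiency costs nothing at any fixed error level. The main technical work is the lower bound with the exact constant $4$. It holds against arbitrary adaptivity and for polynomially large $k$.

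\subsection{Outline and notations}

Section \ref{sec:ad} presents the adaptive results and Section \ref{sec:na} the non-adaptive ones. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:disc} lists what remains open. Inequalities in the proofs hold for all large $n$.

For $V\subseteq[n]$, let $f_V$ be the density of $(X_i^t)_{i\in V}$ when $V\subseteq S$, relative to the standard normal law. Put
\[
L_V=\prod_t f_{V\cap A_t}(X^t).
\]
Since the sensing rule does not depend on $S$, we have $L_S=d\P_S/d\P_0$ on histories, for sets $S$ of any size. We write $V+j$ for $V\cup\{j\}$.

\section{Main Results under the Adaptive Scenario}\label{sec:ad}

\subsection{Fundamental limits}

The first limit is the cost of finding any member of $S$.

\begin{theorem}\label{thm:first}
Consider the correlation model with $\gamma<2/3$. For every adaptive scheme with budget $M$, every test $\phi\in\{0,1\}$ and every guess $\hat\imath\in[n]$,
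\[
\P(\phi=1)-\P_0(\phi=1)\le \frac M{M_0}+o(1),\qquad \P(\hat\imath\in S)\le\frac M{M_0}+o(1).
\]
\end{theorem}

The constant has a simple explanation. Suppose that $W$ of the readings fall in $S$. A subset of $S$ of size $u$ then collects log-likelihood at most about $(u-1)\rho^2W/4$. Given one of its members, naming the others costs $(u-1)\ell$ nats. No coordinate should therefore stand out before $W=4\ell/\rho^2$, and until then only a fraction $\delta$ of the readings should fall in $S$. This reasoning is circular, since each half assumes the other. The proof in Section \ref{sec:pf-first} removes the circularity.

Intervals can be detected with budget $O(n\log\log n/(k^2\rho^2))$ \cite[Proposition 3]{CLS}, so the theorem also shows that structure helps in this model. The exponent $2/3$ cannot be raised. Indeed, $n^{-1/2}\sum_iX_i^t$ has variance $1+\rho k(k-1)/n$, so any budget $M\gg n^3/(k^4\rho^2)$ suffices for detection. For $\gamma>2/3$ such a budget can be $o(M_0)$.

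The second limit is the cost of finding the last member.

\begin{theorem}\label{thm:last}
Consider either model with $\rho k=O(1)$, and fix $\varepsilon\in(0,1)$. Every adaptive scheme with budget $M\le(1-\varepsilon)2\gamma M_\star$ has $\P(\hS=S)\to0$.
\end{theorem}

\subsection{A matching upper bound}

\begin{theorem}\label{thm:ad}
In the correlation model, for every $\gamma\in(0,1)$, the recovery threshold of adaptive schemes is $\max\{4(1-\gamma),2\gamma\}$. It is attained by a scheme that adapts only once.
\end{theorem}

The two terms cross at $\gamma=2/3$, so Theorem \ref{thm:first} covers exactly the range in which it is needed. The scheme reads whole samples, computes the scores of Section \ref{sec:na}, and rereads the few coordinates with high scores. Computing these scores involves an exhaustive search.

\subsection{An efficient adaptive scheme}

\subsubsection{Overview}

Algorithm \ref{alg} keeps a set $R$ of confirmed members, whose sum serves as a noisy copy of $Z^t$. Each stage draws a random pool of candidates and tests them in parallel against $R$. One reading of a candidate carries information $I_r$, where $r=|R|$. This quantity is defined in \eqref{eq:I}, and it is about $r\rho^2/2$ for large $r$.

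\begin{algorithm}[ht]
\caption{Recovery by growing a confirmed set}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon\in(0,1/20]$, an initial set $R$
\STATE $h\leftarrow(\log n)^{-2}$
\FOR{$\lceil(2+12\varepsilon)\log k/(h\varepsilon)\rceil$ stages, as long as $|R|<k$}
\STATE $r\leftarrow|R|$, \ $\bar r\leftarrow\max\{r,1/2\}$
\STATE form a new pool $P$ containing each $j\notin R$ independently with probability $h\bar r/k$, and give its members score $0$
\FOR{$\lceil10\log n/I_r\rceil$ rounds}
\STATE read $R\cup P$ and add $\log(f_{R+j}/f_R)$ to the score of each $j\in P$
\STATE remove from $P$ every $j$ with score at most $-\varepsilon$
\STATE mark and remove from $P$ every $j$ with score at least $3\log n$
\ENDFOR
\STATE add the marked coordinates to $R$
\ENDFOR
\ENSURE $\hS=R$
\end{algorithmic}
\end{algorithm}

In the spiked model we start from $R=\emptyset$, and the first tests compare variances. In the correlation model we start from a pair found by the search in Lemma \ref{lem:seed}. The scheme halts if it is about to exceed its budget.

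\subsubsection{Choice of the parameters}

The pool grows in proportion to $r$ while each test gets cheaper in proportion to $1/r$, so all stages cost about the same. The low barrier discards most true members along with the others, but a discarded member can be drawn again. The size of $R$ follows a logistic curve. Its rise and its saturation each cost $2\gamma M_\star$.

\subsubsection{Performance guarantee}

\begin{theorem}\label{thm:eff}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] In the spiked model with $\rho k=O(1)$, there is a scheme with budget $M=(4\gamma+\varepsilon)(1+\rho k)M_\star$ that uses $O(M+n\log^3n)$ arithmetic operations and has $\P(\hS=S)\to1$.
\item[(b)] In the correlation model, there is a scheme with budget $M=(4+\varepsilon)M_\star$ that uses $Mn^{C(\varepsilon)}$ operations and has $\P(\hS=S)\ge1-\varepsilon$ for large $n$.
\item[(c)] In the correlation model, there is a test with budget $M=(1+\varepsilon)M_0$ that uses $Mn^{C(\varepsilon)}$ operations and whose two error probabilities sum to at most $\varepsilon$ for large $n$.
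\end{itemize}
\end{theorem}

\section{The Recovery Threshold under the Non-adaptive Scenario}\label{sec:na}

\noindent{\bf Scores.}
Read $t$ whole samples, and let $X_i\in\mathbb{R}^t$ collect the readings of coordinate $i$. Assign the coordinates independently and uniformly to $B=\lceil\log n\rceil$ blocks $Q_1,\ldots,Q_B$. Let $U_b$ maximize $L_U$ over the subsets of $[n]\setminus Q_b$ of size $k'=\lfloor k-2k/B\rfloor$. Define
\begin{equation}\label{eq:score}
y_b=\sum_{l\in U_b}X_l,\qquad \zeta_i=\frac{\langle X_i,y_b\rangle}{\|y_b\|}\quad\text{for }i\in Q_b .
\end{equation}
The non-adaptive estimator returns the $k$ coordinates with the highest scores.

\begin{theorem}\label{thm:na}
(a) Consider either model and fix $\varepsilon\in(0,1)$. Every non-adaptive scheme with budget $M\le(1-\varepsilon)2(1+\sqrt\gamma)^2M_\star$ has $\P(\hS=S)\to0$.

(b) In the correlation model, the recovery threshold of non-adaptive schemes is $\max\{4(1-\gamma),2(1+\sqrt\gamma)^2\}$. The estimator above attains it.
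\end{theorem}

In the correlation model, adaptivity therefore lowers the threshold exactly when $\gamma>1/9$. In the spiked model, Algorithm \ref{alg} improves on every non-adaptive scheme, however slow, by a factor of at least $(1+\sqrt\gamma)^2/(2\gamma)>2$.

\section{Proofs}\label{sec:proofs}

\subsection{Gaussian preliminaries}

For independent standard normals $g_i$ and numbers $|b_i|\le1/2$,
\begin{equation}\label{eq:chi}
\E\exp\Big(\tfrac12\sum_i b_i(g_i^2-1)\Big)\le\exp\Big(\tfrac12\sum_i b_i^2\Big).
\end{equation}

\noindent{\bf The likelihood of a set.}
Consider the correlation model and let $v=|V|$. Then $f_V=1$ for $v\le1$, and in general
\begin{equation}\label{eq:f}
\log f_V(x)=D(v)+\frac{\rho}{2(1-\rho)(1+(v-1)\rho)}\Big(\sum_{i\ne j}x_ix_j-(v-1)\rho\sum_ix_i^2\Big).
\end{equation}
Here $D(v)=-\frac12\sum_i\log(1+b_i)$, where the $1+b_i$ are the eigenvalues of the covariance: $b_1=(v-1)\rho$ and $b_2=\cdots=b_v=-\rho$. Since $\sum b_i=0$ and $\sum b_i^2=v(v-1)\rho^2$,
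\begin{equation}\label{eq:D}
(1-o(1))\,a\,v(v-1)\le D(v)\le a\,v(v-1),\qquad a=\frac{\rho^2}{4(1-\rho)},
\end{equation}
uniformly in $v\le k$. If $V\subseteq S$, then $\log f_V-D(v)$ has the law of $\frac12\sum b_i(g_i^2-1)$. Hence
\begin{equation}\label{eq:mgf}
\E_S\,e^{\alpha(\log f_V-D(v))}\le e^{\alpha^2\rho^2v^2/2}\qquad(|\alpha|\le1).
\end{equation}

\noindent{\bf Adding one coordinate.}
Consider either model with $\rho k=O(1)$. Let $V\subseteq S$ have size $r\le k$, and let $j\notin V$. If $j\in S$, the law of $X_j$ given $X_V$ is $\mathcal N(m,1+w)$, where
\[
m=\frac{\rho\sum_{i\in V}X_i}{\sigma^2+(r-1)\rho},\qquad c^2=\E m^2=\frac{r\rho^2}{\sigma^2+(r-1)\rho},\qquad w=\sigma^2-1-c^2 .
\]
We have $c^2\le\min\{\rho,r\rho^2\}$ and $|w|\le\rho$. The log-likelihood ratio for $j$ is
\begin{equation}\label{eq:lam}
\lambda=\log\frac{f_{V+j}}{f_V}=mX_j-\frac{m^2}2+\Big[\frac{w(X_j-m)^2}{2(1+w)}-\frac{\log(1+w)}2\Big].
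\end{equation}
Taking moments gives
\begin{equation}\label{eq:I}
\E\lambda=\pm(1+o(1))I_r,\quad \E\lambda^2=O(I_r),\quad \E\lambda^4=O(I_r^2),\qquad I_r=\frac{c^2}2+\frac{w^2}4 .
\end{equation}
The sign is $+$ if $j\in S$ and $-$ otherwise. Also $I_r\le(k+1)\rho^2/2$.

\subsection{Proof of Theorem \ref{thm:first}}\label{sec:pf-first}

We may assume that $M\le M_0$ and that the scheme is deterministic. Let $\pi$ be the uniform law on $k$-sets, so that $\pi(S\supseteq U)\le\delta^{|U|}$. Fix $\varepsilon\in(0,1)$ and put
\[
W=(1-\varepsilon)4\ell/\rho^2=(1-\varepsilon)\delta M_0,\qquad \eta=\ell^{-1/10}.
\]
Then $\delta e^{aW}\le\delta^{\varepsilon/2}$. Also $\delta\sqrt k$ is polynomially small, which is our only use of $\gamma<2/3$. We can thus fix a constant $\beta>0$ and an integer constant $p\ge2$ such that $\Lambda=e^{\beta\ell}$ satisfies
\begin{equation}\label{eq:par}
\delta e^{aW}\le\Lambda^{-20},\qquad \delta\sqrt k\le\Lambda^{-20},\qquad \Lambda^p\ge n^{10}.
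\end{equation}

\noindent{\bf Truncation.}
Let $T_i(t)$ count the rounds up to $t$ in which $i$ is read, and let $T_S(t)=\sum_{i\in S}T_i(t)$. Both are $\cF_{t-1}$-measurable. For $u\ge1$, call $i$ {\em $u$-heavy} at time $t$ if $T_i(t)>W/(u\ell^2)$. While $T_S(t)\le W$, the set $S$ has at most $u\ell^2$ members that are $u$-heavy.

For a set $U$ of size $u$, let $V_t(U)$ consist of the members of $U\cap A_t$ that are $u$-heavy at time $t$. Put
\[
\xi_U(t)=\sum_{t'\le t}\Big(\log f_{V_{t'}(U)}(X^{t'})-D(|V_{t'}(U)|)\Big),\qquad \xi_\emptyset=0.
\]
We say that $S$ {\em survives to $t$} if $T_S(t)\le W$ and $|\xi_U(t')|\le|U|\ell^{4/5}$ for all $U\subseteq S$ and $t'\le t$.

\begin{lemma}\label{lem:noise}
With $\P_S$-probability $1-o(1)$, uniformly in $S$, we have $|\xi_U(t)|\le|U|\ell^{4/5}$ for all $U\subseteq S$ and all $t$ with $T_S(t)\le W$.
\end{lemma}

We also truncate the hidden factor. Let $\bar z=\ell$ if $\rho\ge n^{-2}$, and $\bar z=\infty$ otherwise. In the first case $M\le n^6$. So in both cases $|Z^t|\le\bar z$ for all $t\le M$, with probability $1-o(1)$.

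Let $\varphi_z$ be the density of $\mathcal N(\sqrt\rho z,1-\rho)$ relative to $\mathcal N(0,1)$. Define
\[
\tf_V(x)=\E_Z\Big[\I\{|Z|\le\bar z\}\prod_{i\in V}\varphi_Z(x_i)\Big],\qquad
K_S(t)=\I\{S\text{ survives to }t\}\prod_{t'\le t}\tf_{S\cap A_{t'}}(X^{t'}).
\]
Let $\mathcal G_t$ be the event that the true set survives to $t$ and $|Z^{t'}|\le\bar z$ for all $t'\le t$. For every nonnegative $\cF_t$-measurable $H$,
\begin{equation}\label{eq:cm}
\E_S[H;\mathcal G_t]=\E_0[HK_S(t)].
\end{equation}
The next lemma says that, after truncation, no coordinate gains posterior mass.

\begin{lemma}\label{lem:flat}
There is a stopping time $\tau$ such that
\begin{itemize}
\item[(i)] $\E_0\big[\sum_S\pi(S)K_S(\tau);\ \tau\le M\big]=o(1)$;
\item[(ii)] $Y^*=\max_{i}\max_{0\le t\le\tau\wedge M}\ \delta^{-1}\sum_{S\ni i}\pi(S)K_S(t)$ satisfies $\E_0Y^*\le1+o(1)$.
\end{itemize}
\end{lemma}

Let $\mathcal G=\mathcal G_M\cap\{\tau>M\}$. By \eqref{eq:cm} and (i), $\P(\mathcal G_\tau,\tau\le M)=o(1)$. Combine this with Lemma \ref{lem:noise} and the bound on the $Z^t$. Outside an event of probability $o(1)$, the event $\mathcal G$ can fail only if there is a round $t$ at which $T_S(t)>W$, while $\mathcal G_{t-1}$ holds and $\tau>t-1$. Markov's inequality and \eqref{eq:cm} now give
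\begin{align*}
\P(\mathcal G^c)&\le\frac1W\,\E\sum_t|S\cap A_t|\,\I\{\mathcal G_{t-1},\tau>t-1\}+o(1)\\
&\le\frac1W\,\E_0\sum_t|A_t|\,\delta Y^*+o(1)\ \le\ \frac{M}{(1-\varepsilon)M_0}+o(1).
\end{align*}
On $\{\tau>M\}$ we have $\sum_S\pi(S)K_S(M)=k^{-1}\sum_i\sum_{S\ni i}\pi(S)K_S(M)\le Y^*$. Taking $t=0$ shows that $Y^*\ge1$. Therefore
\[
\P(\phi=1,\mathcal G)\le\E_0[\phi Y^*]\le\P_0(\phi=1)+o(1),\qquad \P(\hat\imath\in S,\mathcal G)\le\delta\,\E_0Y^*=o(1).
\]
Since $\varepsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Fix $u\ge1$, and consider only rounds with $T_S(t)\le W$. Label the members of $S$ by $1,2,\ldots$ in the order in which they become $u$-heavy, breaking ties by index. At most $u\ell^2$ labels are used.

Fix a set of at most $u$ labels. Let $V_t$ consist of the members of $A_t$ that carry one of these labels at time $t$. Then $V_t$ is $\cF_{t-1}$-measurable and $\rho^2\sum_t|V_t|^2\le\rho^2uW\le4u\ell$. Apply \eqref{eq:mgf} with $\alpha=\pm\ell^{-1/5}/4$, together with the maximal inequality for nonnegative supermartingales. The partial sums of $\log f_{V_t}-D(|V_t|)$ ever exceed $u\ell^{4/5}$ in absolute value with probability at most $2\exp(-u\ell^{3/5}/8)$.

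On every history, each $\xi_U$ with $U\subseteq S$ and $|U|=u$ coincides with one of these processes. There are at most $(e\ell^2)^u$ label sets, and $\sum_{u\ge1}2(e\ell^2)^u\exp(-u\ell^{3/5}/8)=o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:flat}}

We first bound the mass of the supersets of every set $U$, up to small powers of $n$. We then use this to get a sharp bound for single coordinates. Both steps rest on an estimate for a single round.

\begin{lemma}\label{lem:round}
Let $q\ge2$ be an integer, and let $E_1,\ldots,E_q\subseteq[n]$ all contain $V$. Let $d$ be the number of coordinates outside $V$ that lie in at least two of the $E_r$. Then, for an absolute constant $C$,
\[
\log\E_0\prod_{r=1}^q\frac{\tf_{E_r}}{f_V}\le\begin{cases}Cq^4\rho^2(|V|+d)d&\text{if }q^2\rho d\le1/16,\\ 4q^2\rho\bar z^2d&\text{otherwise.}\end{cases}
\]
\end{lemma}

\noindent{\bf Step 1: weights.}
For $U\subseteq S$ with $|U|=u$, write $s_t=|S\cap A_t|$, $u_t=|U\cap A_t|$ and $b_t=u_t-|V_t(U)|$. Define
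\begin{gather*}
F_U(S,t)=\sum_{t'\le t}s_{t'}\big(u_{t'}-1-s_{t'}/\ell\big)_+,\qquad c_U(t)=\ell\rho^2u\sum_{t'\le t}b_{t'},\\
\omega_U(S,t)=\exp\Big(-\xi_U(t)-aF_U(S,t)-c_U(t)-\beta\ell(u+1)\frac{T_S(t)}W\Big),\\
G_U(t)=(\delta\Lambda)^{-u}\sum_{S\supseteq U}\pi(S)K_S(t)\,\omega_U(S,t).
\end{gather*}
Each member of $U$ is counted in at most $W/(u\ell^2)$ of the $b_t$, so $0\le c_U\le4u$.

Fix a round $t$, condition on $\cF_{t-1}$, and write $A=A_t$. Let $\nu_U$ be the measure on sets $S\supseteq U$ whose atoms are the terms of $G_U(t-1)$, including the factor $(\delta\Lambda)^{-u}$. Put
\[
\Gamma_j=\max\{G_{U\cup J}(t-1):\ |J|=j,\ J\cap U=\emptyset\}.
\]

\medskip\noindent{\bf Step 2: large overlaps are rare.}
Let $S_1$ survive to $t-1$, and let $j>\max\{\eta u,\sqrt{|S_1\cap A|}/\Lambda\}$ be an integer. We claim that
\begin{equation}\label{eq:overlap}
\nu_U\big\{S:\ |(S\cap S_1\cap A)\setminus U|\ge j\big\}\le\Lambda^{-15j}\,\Gamma_j .
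\end{equation}
Put $u'=u+j\le2j/\eta$, and let $H$ be the set of coordinates that are $u'$-heavy at time $t-1$. Take $J$ of size $j$ disjoint from $U$, and let $U'=U\cup J$. Let $S\supseteq U'$ survive to $t-1$.

Rounds with $s_{t'}\ge\ell u'$ contribute to neither $F_U$ nor $F_{U'}$. Hence, at time $t-1$,
\[
F_{U'}-F_U\le\sum_{l\in J}\min\{W,\ \ell u'T_l(t-1)\}\le W|J\cap H|+jW/\ell .
\]
Using $aW\le\ell$ and the survival conditions, we get
\[
\log\frac{\omega_U}{\omega_{U'}}\le2u'\ell^{4/5}+aW|J\cap H|+j+4u'+\beta\ell j\le aW|J\cap H|+2\beta\ell j .
\]
It follows that $\nu_U\{S\supseteq J\}\le\Gamma_j\prod_{l\in J}\kappa_l$, where $\kappa_l=\delta\Lambda^3e^{aW}$ for $l\in H$ and $\kappa_l=\delta\Lambda^3$ otherwise.

Now sum over $J\subseteq(S_1\cap A)\setminus U$. The products add up to at most $(e\sum_{l\in S_1\cap A}\kappa_l/j)^j$. We have $|S_1\cap A|/j\le\Lambda\sqrt k$ and $|S_1\cap H|/j\le2\ell^2/\eta$. By \eqref{eq:par},
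\[
\frac ej\sum_{l\in S_1\cap A}\kappa_l\le e\Lambda^3\big(\Lambda\delta\sqrt k+2\ell^2\eta^{-1}\delta e^{aW}\big)\le\Lambda^{-15}.
\]
This proves \eqref{eq:overlap}.

\medskip\noindent{\bf Step 3: a potential over all sets.}
Let $V=V_t(U)$. By \eqref{eq:D} and $u_t\le s_t$,
\[
D(|V|)\le a\,u_t(u_t-1)\le a\,s_t(u_t-1-s_t/\ell)_++a\,u\,s_t/\ell .
\]
Also $\beta\ell/W\ge\beta\rho^2/4$. So round $t$ multiplies $K_S\,\omega_U$ by at most
\[
\frac{\tf_{S\cap A}}{f_V}\exp\Big(-\ell\rho^2ub_t-\frac\beta5\rho^2(u+1)|S\cap A|\Big).
\]
Expand $G_U(t)^p$ as a sum over tuples $(S_1,\ldots,S_p)$. For such a tuple, put
\[
s=\max_r|S_r\cap A|,\qquad j=\max_{r\ne r'}|(S_r\cap S_{r'}\cap A)\setminus U| .
\]
Apply Lemma \ref{lem:round} with $E_r=S_r\cap A$. Its first case applies, because $d\le pk$ and $\rho k\to0$. Since $d\le b_t+p^2j$, we have $(|V|+d)d\le ub_t+2p^4(u_t+j)j$. The factor $\exp(-\ell\rho^2ub_t)$ cancels the term $ub_t$. Thus, for a constant $C_p$,
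\begin{gather*}
\E_0[G_U(t)^p\mid\cF_{t-1}]\le\int e^{\psi-\Delta}\,d\nu_U^{\otimes p},\\
\psi=C_p\rho^2(u_t+j)j\le1,\qquad \Delta=\frac\beta5\rho^2(u+1)\sum_r|S_r\cap A| .
\end{gather*}

Call the tuple {\em close} if $j>\max\{\eta u,\sqrt s/\Lambda\}$. If $j\le\eta u$, then $(u_t+j)j\le2\eta us$. If $j\le\sqrt s/\Lambda$, then $(u_t+j)j\le(u+1)s/\Lambda$. Hence $\psi\le\Delta/2$ for tuples that are not close. For close tuples we have $u_t\le j/\eta$, so
\[
e^{\psi-\Delta}\le e^{-\Delta/2}+2\psi\le e^{-\Delta/2}+\rho^2\ell j^2 .
\]

Write $g=G_U(t-1)$ and $x=\nu_U\{S:S\cap A\ne\emptyset\}\le g$. Then
\[
\int e^{-\Delta/2}d\nu_U^{\otimes p}\le g^{p-1}(g-\beta\rho^2x/20).
\]
To sum the extra term over close tuples, choose the pair of indices that attains $j$. Then choose the first set of the pair, which must meet $A$, and apply \eqref{eq:overlap} to the second. The extra term contributes at most
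\[
p^2g^{p-2}x\sum_{j\ge1}\rho^2\ell j^2\Lambda^{-15j}\Gamma_j\le\rho^2\sum_{j\ge1}g^{p-2}x\,\Lambda^{-2j}\Gamma_j .
\]
If $\Gamma_j\le\Lambda^jg$, the $j$-th summand on the right is at most $\Lambda^{-j}g^{p-1}x$. Together these summands are absorbed by the negative term $-\beta\rho^2g^{p-1}x/20$. If $\Gamma_j>\Lambda^jg$, the summand is at most $\Lambda^{-pj}\Gamma_j^p$. We conclude that
\[
\E_0[G_U(t)^p\mid\cF_{t-1}]\le G_U(t-1)^p+\rho^2\sum_{U'\supsetneq U}\Lambda^{-p|U'\setminus U|}G_{U'}(t-1)^p .
\]

Let $\Phi(t)=\sum_UG_U(t)^p$, where the sum includes $U=\emptyset$. Each $U'$ has at most $n^j$ subsets $U$ with $|U'\setminus U|=j$. By \eqref{eq:par},
\[
\E_0[\Phi(t)\mid\cF_{t-1}]\le(1+2\rho^2n^{-9})\Phi(t-1),\qquad \Phi(0)\le\sum_{u\ge0}n^u\Lambda^{-pu}=1+o(1).
\]
Let $\tau$ be the first time at which some $G_U$ exceeds $\Lambda^2$, with $\tau=\infty$ if there is none. Since $\rho^2M\le4n\ell$, optional stopping gives $\E_0\Phi(\tau\wedge M)\le2$.

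Surviving sets have $\omega_\emptyset\ge1/\Lambda$. On $\{\tau\le M\}$ we also have $\Phi(\tau)\ge\Lambda^{2p}$, and so
\[
\sum_S\pi(S)K_S(\tau)\le\Lambda\,\Phi(\tau)^{1/p}\le\Lambda^{1-2(p-1)}\Phi(\tau).
\]
This proves (i).

\medskip\noindent{\bf Step 4: single coordinates.}
Fix $i$, let $q=\lceil\ell^2\rceil$, and put
\[
Y_i(t)=\delta^{-1}\sum_{S\ni i}\pi(S)K_S(t)\,e^{-\eta T_S(t)/W},\qquad Y_i(0)=1.
\]
Condition on a history with $\tau>t-1$, and let $\nu$ be the measure whose atoms are the terms of $Y_i(t-1)$. For $U=\{i\}$ we have $\xi_U=F_U=0$. Hence $\omega_U\ge e^{-4}\Lambda^{-2}$ on surviving sets, and $\nu\le\Lambda^4\nu_{\{i\}}$. Since $\Gamma_j\le\Lambda^2$, the bound \eqref{eq:overlap} holds for $\nu$ with right-hand side $\Lambda^{-9j}$.

Expand $Y_i(t)^q$ over $q$-tuples, and define $s$, $j$ and closeness as in Step 3. Apply Lemma \ref{lem:round} with $V=\{i\}\cap A$, so that $f_V=1$ and $d\le q^2j$. Its second case can occur only if $\rho\ge n^{-2}$, and then $\bar z=\ell$. As $\rho$ is polynomially small, both cases give
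\[
\E_0[Y_i(t)^q\mid\cF_{t-1}]\le\int e^{\psi-\Delta}d\nu^{\otimes q},\quad \psi=\min\{j,\ \ell^{19}\rho^2j^2\},\quad \Delta=\frac{\rho^2}{\ell^2}\sum_r|S_r\cap A| .
\]
Here we used $\eta/W\ge\rho^2/\ell^2$.

A tuple that is not close has $j\le\sqrt s/\Lambda$, and hence $\psi\le\Delta/2$. For a close tuple, $e^{\psi-\Delta}\le e^{-\Delta/2}+\ell^{19}\rho^2j^2e^j$. Write $y=Y_i(t-1)$ and $x=\nu\{S:S\cap A\ne\emptyset\}\le y$. Summing as in Step 3 gives
\[
\E_0[Y_i(t)^q\mid\cF_{t-1}]\le y^q-\frac{\rho^2}{4\ell^2}\,y^{q-1}x+\frac{\rho^2}\Lambda\,y^{q-2}x\le y^q+\rho^22^{1-q}.
\]
For the last inequality, note that the negative term dominates when $y\ge1/2$.

Thus $Y_i(t\wedge\tau)^q+(M-t)\rho^22^{1-q}$ is a nonnegative supermartingale, and its initial value is at most $2$. The maximal inequality and a union bound over $i$ give $\P_0(Y^*>e^\eta y)\le2ny^{-q}$ for all $y>0$. Integrating, and using $\log n=O(\ell)$,
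\[
\E_0Y^*\le e^\eta(2n)^{1/q}\frac q{q-1}=1+o(1).
\]
This proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:round}}

Let $v=|V|$, and let $\mu$ be the posterior law of $Z$ given $x_V$ when $V\subseteq S$. Then
\[
\frac{\tf_{E_r}}{f_V}=\int_{|z|\le\bar z}\ \prod_{i\in E_r\setminus V}\varphi_z(x_i)\,\mu(dz).
\]
The law $\mu$ is normal, with variance at most one and mean $\sqrt\rho\sum_{i\in V}x_i/(1-\rho+\rho v)$. Under $\P_0$ this mean is a centered normal with variance at most $\min\{1,\rho v\}$. Draw $z_1,\ldots,z_q$ independently from $\mu$. Unconditionally they are centered normals with $\E z_r^2\le2$ and $\E z_rz_{r'}\le\rho v$ for $r\ne r'$.

Now integrate out a coordinate $i\notin V$, and let $I_i=\{r:i\in E_r\}$. Completing the square gives
\[
\E_0\prod_{r\in I_i}\varphi_{z_r}(X_i)=f_{I_i}(z),
\]
where the right side is \eqref{eq:f} evaluated at $(z_r)_{r\in I_i}$. It equals one if $|I_i|\le1$. The expectation in the lemma is therefore $\E[e^\Theta;\max_r|z_r|\le\bar z]$, where $\Theta$ is the sum of $\log f_{I_i}(z)$ over the $d$ shared coordinates.

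Put $\chi=q^{-1}\sum_rz_r^2$. From \eqref{eq:f} and the upper bound in \eqref{eq:D}, which holds for every $v$,
\[
|\Theta|\le2q^2\rho d(1+\chi),\qquad \E\Theta\le q^2\rho^2(1+v)d .
\]
The second case of the lemma follows because $\chi\le\bar z^2$ on the truncation event.

In the first case $|\Theta|\le(1+\chi)/8$. By Jensen's inequality and $\E z_r^2\le2$, the expectation of $(1+\chi)^2e^{(1+\chi)/8}$ is bounded by an absolute constant. The inequality $e^\Theta\le1+\Theta+\Theta^2e^{|\Theta|}$ then gives $\E e^\Theta\le1+Cq^4\rho^2(v+d)d$. \qed

\subsection{Proofs of Theorems \ref{thm:last} and \ref{thm:na}(a)}

For $j\notin S$ let $\Xi_j=\log(L_{S+j}/L_S)$. Under any fixed $(k+1)$-set, different outputs are disjoint events. Hence every scheme satisfies
\[
\E\Big[\I\{\hS=S\}\sum_{j\notin S}e^{\Xi_j}\Big]=\binom nk^{-1}\sum_S\sum_{j\notin S}\P_{S+j}(\hS=S)\le\binom n{k+1}\Big/\binom nk\le\frac nk .
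\]
It is thus enough to find a constant $c'>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
\sum_{j\notin S}e^{\Xi_j}\ge n^{1-\gamma+c'} .
\end{equation}
Put $t_0=(1+\varepsilon)M/n$. Call $j\notin S$ {\em light} if it is read at most $t_0$ times. There are always at least $\varepsilon n/2-k$ light coordinates.

\medskip\noindent{\bf Adaptive schemes.}
For $j\notin S$, sum the increments \eqref{eq:lam} of $\Xi_j$ over its first $\lfloor t_0\rfloor$ readings, or over all of them if there are fewer. By \eqref{eq:I}, the conditional means add up to at least $-(1-\varepsilon^2+o(1))\gamma\log n$. The martingale part has variance $O(\log n)$, so it falls below $-(\log n)^{2/3}$ with probability $o(1)$. With high probability this happens for only $o(n)$ coordinates. The remaining light coordinates contribute at least $n^{1-(1-\varepsilon^2)\gamma-o(1)}$, which proves \eqref{eq:goal}.

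\medskip\noindent{\bf Non-adaptive schemes.}
Condition on $S$ and on the sets $A_t$, and let $j$ be light. The bracketed terms in \eqref{eq:lam} are independent across rounds. Each has the form $O(\rho^2)+O(\rho)(g^2-1)$ for a standard normal $g$. Moreover $t_0\rho^2=O(\log n/k)$. Apply \eqref{eq:chi} to $\pm k^{1/3}$ times their sum. It shows that with high probability the sum is at most one in absolute value for all light $j$. On this event
\[
\Xi_j\ge\sqrt{2J_j}\,g_j-J_j-1,\qquad J_j=\frac12\sum_{t:\,j\in A_t}m_t^2,
\]
where $m_t$ is computed from $V=S\cap A_t$. Given the readings in $S$, the $g_j$ are independent standard normals.

We have $\E J_j\le(1-\varepsilon^2)(1+\sqrt\gamma)^2\log n$ and $\mathrm{Var}\,J_j=o(1)$. By Chebyshev's inequality and the pigeonhole principle, with high probability there is a $y\in[0,(1-\varepsilon^2/4)(1+\sqrt\gamma)]$ such that $n^{1-o(1)}$ light coordinates have $J_j\in[y^2\log n,\,y^2\log n+1]$. This choice depends only on the readings in $S$.

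Let $x=\min\{y,1-\varepsilon^2/4\}$. With high probability, at least $n^{1-x^2-o(1)}$ of these coordinates have $g_j\ge x\sqrt{2\log n}$. Each of them contributes at least $n^{2xy-y^2-o(1)}$, for a total of $n^{1-(y-x)^2-o(1)}$. Since $0\le y-x\le(1-\varepsilon^2/4)\sqrt\gamma$, this proves \eqref{eq:goal}. \qed

\subsection{Proofs of Theorems \ref{thm:ad} and \ref{thm:na}(b)}

The lower bounds follow from Theorems \ref{thm:first}, \ref{thm:last} and \ref{thm:na}(a), because $4(1-\gamma)\le2\gamma$ when $\gamma\ge2/3$. For the upper bounds we use the following lemma.

\begin{lemma}\label{lem:score}
In the correlation model, fix $c>4(1-\gamma)$ and read $t=\lceil c\log n/(k\rho^2)\rceil$ whole samples. Then $\zeta_i$ is standard normal for $i\notin S$. With probability $1-o(1)$,
\[
\min_{i\in S}\zeta_i\ge(\sqrt c-\sqrt{2\gamma}-o(1))\sqrt{\log n}.
\]
\end{lemma}

With high probability all scores outside $S$ are below $\sqrt{2\log n}$. If also $c>2(1+\sqrt\gamma)^2$, the $k$ highest scores therefore belong to $S$. This proves Theorem \ref{thm:na}(b).

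If instead $c>\max\{4(1-\gamma),2\gamma\}$, keep the coordinates with $\zeta_i>(\log n)^{1/4}$. With high probability the kept set contains $S$ and has size $o(n)$. Read it for $\lceil9\log n/(k\rho^2)\rceil$ more rounds, at cost $o(M_\star)$. Fill the unread entries of these new samples with simulated standard normals. The completed samples have the law of whole samples. Since $9>\max\{4(1-\gamma),2(1+\sqrt\gamma)^2\}$, the non-adaptive estimator recovers $S$ from them. This proves Theorem \ref{thm:ad}. \qed

\subsection{Proof of Lemma \ref{lem:score}}

Each of the following events has probability $1-o(1)$.
\begin{enumerate}
\item Every block contains at most $2k/B$ members of $S$. This follows from the Chernoff bound.
\item Every $V\subseteq S$ has $|\log L_V-tD(|V|)|\le k\ell^{4/5}$. By \eqref{eq:mgf}, each of the $2^k$ sets fails with probability $\exp(-\Omega(k\ell^{3/5}))$.
\item Every $U$ of size $k'$ has $L_U/L_{U\cap S}\le4^k\binom n{|U\setminus S|}$. These ratios have mean one under $\P_S$, so Markov's inequality and a union bound apply.
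\item Uniformly over sets $E$ with $1\le|E|\le k$, we have $\|\sum_{l\in E}X_l\|^2=(1+o(1))|E|t$. Each norm is a $\chi_t^2$ variable times $(1+O(\rho k))|E|$, and $t\gg k\log n$.
\end{enumerate}
By the first event, $[n]\setminus Q_b$ contains a set $U_0\subseteq S$ of size $k'$. Let $U$ have size $k'$ and $|U\setminus S|=d$. Using \eqref{eq:D} and $\log\binom nd\le d\ell+k$,
\[
\log\frac{L_U}{L_{U_0}}\le-t\big(D(k')-D(k'-d)\big)+d\ell+o(k\ell)\le-\Big(\frac c4-(1-\gamma)\Big)d\log n+o(k\ell).
\]
So every maximizer $U_b$ has $d=o(k)$. Put $x_b=\sum_{l\in S\setminus Q_b}X_l$. The fourth event gives $\|x_b-y_b\|=o(\sqrt{kt})$. Hence, for all $b$,
\[
\langle x_b,y_b\rangle/\|y_b\|=(1+o(1))\sqrt{kt}.
\]

Condition on $S$, the blocks and the readings outside $Q_b$. These determine $x_b$ and $y_b$. For $i\in Q_b\setminus S$ the score is standard normal. For $i\in Q_b\cap S$ it is normal, with variance at most one and mean $(1+o(1))\rho\langle x_b,y_b\rangle/\|y_b\|$. With high probability all these means equal $(1+o(1))\sqrt{c\log n}$. By a union bound, with high probability no member of $S$ falls more than $\sqrt{2\log k}$ below its conditional mean. \qed

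\subsection{Proof of Theorem \ref{thm:eff}}

\begin{lemma}\label{lem:seed}
In the correlation model, for every $\varepsilon\in(0,1)$ there is a scheme with budget $M=(1+\varepsilon)M_0$, using $Mn^{C(\varepsilon)}$ operations, with the following properties. Under $\P_S$ it returns a pair contained in $S$ with probability at least $1-\varepsilon/2-o(1)$. Under $\P_0$ it returns nothing with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Take a large constant $s$, and choose $N=\lceil(1+\varepsilon/4)s/\delta\rceil$ coordinates at random. By Chebyshev's inequality, they include $s$ members of $S$ with probability at least $1-\varepsilon/2$. Read them for $\lceil(1+\varepsilon/4)4\ell/((s-1)\rho^2)\rceil$ rounds. For large $s$ this costs at most $(1+0.9\varepsilon)M_0$. Let $U^*$ maximize $L_U$ over their subsets of size $s$.

By \eqref{eq:D} and \eqref{eq:mgf}, a fixed such subset of $S$ has $\log L_U=(1+\varepsilon/4+o(1))s\ell$ with high probability. If $|U\cap S|\le1$, the readings in $U$ are independent standard normals, so $\E L_U=1$. With high probability all sets of this kind have $\log L_U\le\log(\ell N^s)=(1+o(1))s\ell$. Thus $|U^*\cap S|\ge2$.

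Read $U^*$ for $\lceil10\log n/\rho^2\rceil$ fresh rounds, at cost $o(M_0)$. Return a pair whose likelihood ratio on these rounds is at least $n$, if there is one. A pair in $S$ has log-likelihood ratio $(5+o(1))\log n$ with high probability. Any other pair passes with probability at most $1/n$.
\end{proof}

The lemma gives part (c). We now analyze Algorithm \ref{alg} with $\rho k=O(1)$. It starts from $\emptyset$ in the spiked model, and from a pair in $S$ in the correlation model. In all stages that occur, \eqref{eq:I} gives
\[
I_r\ge\frac{\bar r\rho^2}{2(1+\rho k)},\qquad I_r=O(1/k).
\]
Let $t_r=\lceil10\log n/I_r\rceil$ be the length of a stage.

\medskip\noindent{\bf A single test.}
Suppose $R\subseteq S$. If $j\notin S$, the exponential of its score is a martingale, so $j$ is marked with probability at most $n^{-3}$. There are $O(n\log^3n)$ tests in all, so with high probability no false mark occurs. Below we stop the process at the end of any stage with a false mark.

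Let $T$ be the duration of the test of $j\notin S$. Its final score is at least $-\varepsilon-\max_{t\le t_r}|\lambda_t|$. By \eqref{eq:I}, $\E\max_{t\le t_r}|\lambda_t|\le(t_r\E\lambda^4)^{1/4}=o(1)$. Wald's identity then gives $\E T\le(\varepsilon+o(1))/I_r$.

If $j\in S$, the exponential of minus its score is a martingale. The score therefore reaches $-\varepsilon$ with probability at most $e^{-\varepsilon}$. By Chebyshev's inequality, the unstopped score exceeds $3\log n$ at time $t_r$ with probability $1-o(1)$. So $j$ is marked with probability at least $\alpha=\varepsilon(1-\varepsilon)$.

\medskip\noindent{\bf Budget.}
In one stage, the expected number of readings in $S$ is at most $(r+h\bar r)t_r=O(\log n/\rho^2)$. The expected number outside $S$ is at most $(h\bar r/\delta)(\varepsilon+o(1))/I_r$. As $\delta$ is polynomially small, the conditional mean cost of a stage is at most
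\[
(2+o(1))(1+\rho k)\,\varepsilon h/(\delta\rho^2).
\]
The cost is at most $(r+|P|)t_r$, with $P$ the initial pool. Its conditional second moment is therefore $O((hM_\star)^2)$. There are $O(\log n/h)$ stages, so the martingale part of the total cost has variance $O(h\log n)M_\star^2=o(M_\star^2)$. With high probability the total cost is at most
\begin{equation}\label{eq:cost}
(4+24\varepsilon+o(1))(1+\rho k)\,\gamma M_\star .
\end{equation}

\noindent{\bf Progress.}
In a stage, let $F$ members of $S$ be marked, out of $F'$ in the pool. Each missing member is marked with probability at least $h\bar r\alpha/k$. Also $F\le F'$ and $\E F'(F'-1)\le(h\bar r)^2$. Put $J=\lceil(1+5\varepsilon)\log k/(h\varepsilon)\rceil$, so that $(1-h\varepsilon(1-3\varepsilon))^J\le k^{-1-\varepsilon}$. We follow $r$ through four ranges.
\begin{enumerate}
\item While $r<\varepsilon^{-2}$, we have $\P(F\ge1)\ge\E F-\E F'(F'-1)\ge h\alpha/4$. With high probability this range takes $o(\log n/h)$ stages.
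\item While $\varepsilon^{-2}\le r<\varepsilon k$,
\[
\E\frac r{r+F}\le1-\frac{\E F}r+\frac{\E F^2}{r^2}\le1-(1-\varepsilon)h\alpha+h^2+h\varepsilon^2\le1-h\varepsilon(1-3\varepsilon).
\]
By Markov's inequality for $1/r$, this range lasts more than $J$ stages with probability at most $k^{-\varepsilon}$.
\item While $\varepsilon k\le r<(1-\varepsilon)k$, each stage multiplies the expectation of $k-r$ by at most $1-h\varepsilon\alpha$. With high probability this range takes $o(\log n/h)$ stages.
\item Once $r\ge(1-\varepsilon)k$, that factor is at most $1-h\varepsilon(1-3\varepsilon)$. After $J$ more stages, $\E[k-r]\le k^{-\varepsilon}$.
\end{enumerate}
The algorithm allows more than $2J+o(\log n/h)$ stages, so it ends with $R=S$ with high probability.

By \eqref{eq:lam}, a round takes time linear in the number of entries read. Drawing a pool takes time $O(n)$. Choosing the parameter $\varepsilon$ small enough in \eqref{eq:cost} proves (a). For (b), add the cost of Lemma \ref{lem:seed} and note that $4(1-\gamma)+4\gamma=4$. \qed

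\section{Discussion}\label{sec:disc}

We have determined the leading constant of the budget for recovering a weakly correlated set, both with and without adaptivity. The two ends of the task behave differently. For $\gamma<2/3$, adaptivity does not lower the threshold for finding a first member. It does lower the threshold for finding the last one, from $2(1+\sqrt\gamma)^2$ to $2\gamma$. It also lets a simple scheme get from the first member to the last without any search over large subsets.

Three questions remain. First, the adaptive constant in the spiked model is located only between $2\gamma$ and $4\gamma$. Second, we do not know whether polynomial time can attain the exact recovery threshold in the correlation model. Algorithm \ref{alg} discards old readings, although they become more informative as $R$ grows, so its constant may not be the best. Third, our sharp constants assume equal loadings and $\rho k\to0$. For a spike of constant strength, Theorems \ref{thm:last} and \ref{thm:eff}(a) give the order of the budget but not its constant.

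\end{document}
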